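# What CVaR QD-Learning Learns: A Leakage Threshold for Sampled Risk-Aware Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** CVaR QD-Learning is a distributed algorithm intended to minimize the conditional value-at-risk (CVaR) of a network's discounted cost. Its agents are known to reach consensus, but the value on which they agree has not been identified. In this paper, we identify it for positive average costs, both for the original update and when its single transition sample is replaced by any finitely supported unbiased estimate of the transition law. The agents converge almost surely, but their limit need not be a CVaR. It stays bounded as the confidence level $y$ tends to zero if and only if a maximal leakage rate of the samples is below $\log(1/\gamma)$, where $\gamma$ is the discount factor. Above this threshold it grows like a power of $1/y$, with an exponent determined by Sibson's mutual information. For irreducible, nonlattice models we obtain asymptotic equivalents and show that the greedy actions at small $y$ belong to a set that does not depend on the costs. Under the original update, they minimize a Rényi entropy rate. Finally, we show that the batch size needed to prevent the divergence is asymptotic to $\chi^2/(1-\gamma)^2$, and we characterize $\chi$.

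## I. Introduction

A controller that must guard against rare, expensive outcomes can minimize the CVaR of its accumulated cost. At confidence level $y$, this is the mean of the worst $y$-fraction of outcomes. Chow et al. [2], building on [3], proposed a dynamic program in which $y$ is part of the state and an adversary reweights each transition.

Al Maruf, Niu, Ramasubramanian, Clark and Poovendran [1] combined this idea with QD-learning [4] to obtain *CVaR QD-Learning*, in which agents with private costs learn from a common trajectory. They proved that the differences between the agents' value functions vanish, and examined convergence by simulation. In their update, the adversary chooses its weights *after* the next state has been sampled. We ask what the agents learn as a consequence.

Later work has clarified the exact dynamic program. Hau et al. [5] showed that the decomposition in [2] evaluates policies correctly but can fail to optimize them, and Godbout and Durand [6] explained the failure. Muni et al. [7] obtained a convergent single-agent Q-learning method by augmenting the state with a budget instead. None of these results determines the limit of the update in [1]. The errors studied in [5], [6] are bounded and disappear when there is one action. The error we find can be unbounded with one action and a constant cost.

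Maximizing over noisy estimates is a familiar source of bias in Q-learning [8]. Here the maximization also inflates the total weight of the future, and the inflation compounds. This distinguishes the update from mini-batch risk mappings [9], which apply a normalized risk measure to the empirical distribution. The inflation is governed by how much the sample tells the adversary. Our contributions are as follows:

- We prove almost sure convergence for a class of sampled updates that contains the one in [1]. For that update we give a formula for the limit (Theorem 1).
- For every finite model with positive average costs, we determine exactly when the limit diverges as $y\to0$, and with what exponent (Theorem 2).
- We prove a renewal theorem for the limit in irreducible, nonlattice models. It shows that the greedy policy eventually minimizes an information rate, whatever the costs (Theorem 3).
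- We determine the critical batch size in irreducible models, including its leading constant (Theorem 4).

Several tools come from earlier work. Our one-step Hölder bound is the one that Esposito, Gastpar and Issa [10] use to relate adaptive selection to Sibson's information. Our growth rates are Collatz–Wielandt numbers from nonlinear Perron–Frobenius theory [11]. For a single sample they are values of one-player entropy games [12], and the exponent equation is a controlled form of that of Akra and Bazzi [13]. The proof of Theorem 3 adapts the propagation of an upper limit used by Erdős, Feller and Pollard [14].

Sec. II states the problem, and Sec. III constructs the limit. Sec. IV establishes the threshold. Sec. V treats the learned policy and the batch size. Sec. VI evaluates examples, and Sec. VII concludes.

## II. Setup and Problem Formulation

### A. Setup

There are $N\ge2$ agents on a connected simple graph, with neighborhoods $\mathcal N(n)$ and Laplacian $L$. The eigenvalues of $L$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$.

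The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\gamma\in(0,1)$. A pair $x=(s,a)$ has transition law $P_x$ with support $\mathcal S_x$. The smallest positive transition probability is $p$. Agent $n$ observes a deterministic cost with $|c_n(x)|\le C_{\max}$. We assume that the average cost is positive:
$$c(x):=\frac1N\sum_n c_n(x)\ge c_{\min}>0 .$$
Every CVaR of $\sum_t\gamma^tc(s_t,a_t)$ is at most $C_{\max}/(1-\gamma)$.

Unless stated otherwise, a *policy* is a map $\pi:\mathcal S\to\mathcal A$. A set $D$ is *$\pi$-closed* if $\mathcal S_{i,\pi(i)}\subseteq D$ for all $i\in D$. The model is *irreducible* if every policy induces an irreducible chain. We assume this only where stated.

### B. CVaR QD-Learning

We work with $W(x,y)=yQ(x,y)$ and set $W(x,0)=0$. If $\xi$ is the adversary's reweighting, the next confidence levels $z=y\xi$ range over the envelope
$$\mathcal Z(y,P)=\Big\{z\in[0,1]^{\mathcal S}:\sum_jP(j)z_j=y\Big\}.$$
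The initial tables are bounded. At time $k$, each agent updates the visited pair $x=x_k$ at every $y\in(0,1]$:
$$
\begin{aligned}
W_{n,k+1}(x,y)={}&(1-\alpha_k)W_{n,k}(x,y)+\alpha_k\big(yc_n(x)+\gamma G_k[W_{n,k}](y)\big)\\
&-\beta_k\sum_{l\in\mathcal N(n)}\big(W_{n,k}(x,y)-W_{l,k}(x,y)\big).
\end{aligned}\tag{1}
$$
Let $\hat P_k$ be $P_{x_k}$ or an estimate of it. The update of [1], multiplied by $y$, is (1) with the target
$$G_k[W](y)=\min_a\ \sup_{z\in\mathcal Z(y,\hat P_k)}W(s_{k+1},a,z_{s_{k+1}}).\tag{2}$$

We also allow better samples. A *sampling scheme* assigns to each $x$ a random probability vector $R_x$ with finitely many values and $\mathbb ER_x=P_x$. Given a draw $R_k$, the target is $G_k=G_{\hat P_k,R_k}$, where
$$G_{P,r}[W](y)=\sup_{z\in\mathcal Z(y,P)}\sum_jr(j)\min_aW(j,a,z_j).\tag{3}$$
In the *batch scheme* of size $m$, $R_x$ is the empirical law of $m$ independent transitions. We will see that (2) and (3) lead to the same limit when $m=1$.

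Our assumptions are the following, for a filtration $(\mathcal F_k)$.

1. The variables $x_k,\alpha_k,\beta_k$ are $\mathcal F_k$-measurable. The draw $R_k$ is $\mathcal F_{k+1}$-measurable and has the law of $R_{x_k}$ given $\mathcal F_k$.
2. Almost surely, $\alpha_k,\beta_k>0$, $\alpha_k+N\beta_k\le1$, $\alpha_k/\beta_k\to0$, $\sum_k\alpha_k^2<\infty$, and $\sum_{k:x_k=x}\alpha_k=\infty$ for each $x$.
3. The probability vectors $\hat P_k$ satisfy $\|\hat P_k-P_{x_k}\|_1\to0$ almost surely.

The step sizes analyzed in [1] qualify when $\alpha_0+N\beta_0\le1$ and each pair is visited with positive frequency. Running empirical frequencies satisfy the third assumption.

### C. Sibson Information and Maximal Leakage

For $\theta\in(0,1]$, write
$$\|g\|_{x,\theta}=\Big(\sum_{j\in\mathcal S_x}P_x(j)|g(j)|^{1/\theta}\Big)^{\theta},\qquad \|g\|_{x,0}=\max_{j\in\mathcal S_x}|g(j)| .$$
Let $\rho_x=R_x/P_x$ on $\mathcal S_x$, and let $J$ be a state drawn from $R_x$. Then $J$ has law $P_x$. For $\theta<1$, Sibson's mutual information [15] of order $1/\theta$ is
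$$I_{1/\theta}(J;R_x)=\frac1{1-\theta}\log\mathbb E\|\rho_x\|_{x,\theta}.\tag{4}$$
At $\theta=0$ this is the *maximal leakage* from $J$ to $R_x$ [16]. For a single sample, (4) is the Rényi entropy of order $\theta$ of $P_x$.

### D. Problem Formulation

We seek the limit of (1), its behavior in the risk-averse regime $y\to0$, and the actions that are greedy for it. We also ask how large a batch must be for the limit to remain bounded, as a CVaR does.

## III. Bellman Operator Construction

In this section, we construct the operator that the iteration follows on average. For bounded $W$, define
$$\mathbf H[W](x,y)=yc(x)+\gamma\,\mathbb E\,G_{P_x,R_x}[W](y).$$
When $R_x=P_x$, this is the operator of [2] in state-action form. In general, the expectation lies outside the maximization. An unmarked norm will denote the supremum norm.

**Lemma 1 (Contraction).** *The operator $\mathbf H$ is a $\gamma$-contraction. Its fixed point $W^\infty$ is continuous, concave and nondecreasing in $y$, vanishes at $y=0$, and is at least $yc_{\min}$. Moreover, $G_{P',r}[W^\infty]\to G_{P_x,r}[W^\infty]$ uniformly as $P'\to P_x$, for each value $r$ of $R_x$.*

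*Proof.* Minima, suprema and averages are nonexpansive, which gives the contraction.

Given $z\in\mathcal Z(y,P)$, move it toward the all-ones or the all-zeros vector until it reaches a point $z'\in\mathcal Z(y',P')$. All coordinates move in the same direction, so
$$P'(j)|z_j'-z_j|\le|y-y'|+\|P-P'\|_1.\tag{5}$$
If $P'=P$ and $y'\ge y$, we may take $z'\ge z$. Hence $\mathbf H$ preserves continuity and monotonicity in $y$. It preserves concavity because a minimum of concave functions is concave and the constraint is linear in $(y,z)$. It preserves the value zero at $y=0$, where $z$ vanishes on $\mathcal S_x$.

Iterating from $W=0$ gives these properties for $W^\infty$, together with $W^\infty\ge yc_{\min}$. The last claim follows from uniform continuity and (5), applied in both directions. ∎

Put $Q^\infty=W^\infty/y$, $w(s,y)=\min_aW^\infty(s,a,y)$ and $V=w/y$. Define
$$M_x[\psi](y)=\mathbb E\sup_{z\in\mathcal Z(y,P_x)}\sum_jR_x(j)\psi(j,z_j).$$
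This map is monotone in $\psi$ and commutes with adding a constant. The fixed point equation reads
$$W^\infty(x,y)=yc(x)+\gamma M_x[w](y).\tag{6}$$

The main result of this section identifies the consensus value. Its proof uses the noise-splitting argument for asynchronous Q-learning [17] and the consensus argument of [4].

**Theorem 1 (Convergence).** *Under the target (3), $\max_n\|W_{n,k}-W^\infty\|\to0$ almost surely. For a single sample, the same holds under the target (2), and*
$$Q^\infty(s,a,y)=\min_\pi\sum_{t\ge0}\gamma^t\sum_{h_t}\min\Big\{\frac{P^\pi(h_t)}y,\,1\Big\}\,c(s_t,a_t).\tag{7}$$
*Here $\pi$ ranges over deterministic history-dependent policies, and $h_t=(s_0,a_0,\dots,s_t,a_t)$ over histories that start with $(s,a)$.*

*Proof.* We use an elementary fact: if $\eta_i\in[0,1]$ and $\sum_i\eta_i=\infty$, then
$$e_{i+1}\le(1-\eta_i)e_i+\eta_ib_i\ \text{ for all }i\quad\Longrightarrow\quad\limsup e_i\le\limsup b_i.\tag{8}$$

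Both targets are nonexpansive and send $0$ to $0$. The largest feasible $z_j$ in $\mathcal Z(y,P)$ is $\min\{1,y/P(j)\}$. Since $W^\infty$ is nondecreasing, (2) and (3) agree at $W^\infty$ for a single sample. In either case, Lemma 1 gives
$$\|G_k[W^\infty]-G_{P_{x_k},R_k}[W^\infty]\|\to0.\tag{9}$$

*Consensus.* Each update is a convex combination of table entries and the innovation $yc_n+\gamma G_k[W_{n,k}]$. By induction, all of these are bounded by $B=\max\{\max_n\|W_{n,0}\|,\,C_{\max}/(1-\gamma)\}$.

Let $\bar W_k$ be the network average. Let $d_k(x)$ be the supremum over $y$ of the Euclidean norm of $(W_{n,k}(x,y)-\bar W_k(x,y))_n$. On vectors with zero sum, the matrix $(1-\alpha_k)I-\beta_kL$ has norm at most $1-\beta_k\lambda_2$. At visits to $x$, therefore,
$$d_{k+1}(x)\le(1-\beta_k\lambda_2)d_k(x)+\alpha_k\sqrt NB .$$
Since $\alpha_k/\beta_k\to0$, (8) gives $d_k(x)\to0$.

*Noise.* Set $Y_0=0$, and at visits to $x$ let
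$$Y_{k+1}(x)=(1-\alpha_k)Y_k(x)+\alpha_k\gamma\big(G_{P_x,R_k}[W^\infty]-M_x[w]\big).$$
Then $Y_k(x)$ is a linear combination of the finitely many functions $\gamma G_{P_x,r}[W^\infty]$. Along the visits to $x$, the coefficient indexed by $r$ satisfies $e_{i+1}=(1-\alpha_i)e_i+\alpha_i\epsilon_i$, where $\epsilon_i=\mathbf 1\{R_i=r\}-\Pr(R_x=r)$.

The martingale $\sum_i\alpha_i\epsilon_i$ has finite predictable quadratic variation, so its tails $\tau_i=\sum_{l\ge i}\alpha_l\epsilon_l$ tend to zero almost surely. We have
$$e_{i+1}+\tau_{i+1}=(1-\alpha_i)(e_i+\tau_i)+\alpha_i\tau_i .$$
Thus (8) gives $e_i\to0$, and hence $\|Y_k\|\to0$.

*The average.* The sequence $\Delta_k=\bar W_k-W^\infty-Y_k$ is bounded. The consensus terms cancel on averaging (1). At visits to $x$, we obtain
$$\Delta_{k+1}(x)=(1-\alpha_k)\Delta_k(x)+\alpha_k\gamma\Big(\frac1N\sum_nG_k[W_{n,k}]-G_{P_x,R_k}[W^\infty]\Big).$$
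By (9) and the preceding steps, the last bracket has norm at most $\|\Delta_k\|+o(1)$. Now (8) gives $\limsup\|\Delta_k\|\le\gamma\limsup\|\Delta_k\|$, which proves convergence.

*The formula.* For a single sample, (6) becomes
$$W^\infty(x,y)=yc(x)+\gamma\sum_{j\in\mathcal S_x}P_x(j)\,w\big(j,\min\{1,y/P_x(j)\}\big).$$
This is the optimality equation of an ordinary discounted problem with state $(s,y)$ and cost $yc(s,a)$. Along $h_t$, the second coordinate equals $\min\{1,y/P^\pi(h_t)\}$. Writing out the expected cost and dividing by $y$ gives (7). ∎

The factor $\min\{P^\pi(h_t)/y,1\}$ is the largest probability that a CVaR adversary could assign to the single history $h_t$. In (7), every history receives its largest probability at once.

*Remark 1.* The implementation in [1] restricts confidence levels to a grid and imposes only $z_{s_{k+1}}\le y/\hat P_k(s_{k+1})$. Let $\delta$ be the mesh of the grid in $[0,1]$, and let $\omega$ be the modulus of continuity of $W^\infty$. On the grid, the left side of (9) is at most $\omega(\delta)+o(1)$. The same proof bounds the limiting error by $\gamma\omega(\delta)/(1-\gamma)$, so refining the grid leads to $W^\infty$.

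*Remark 2.* Adding a constant to the costs does not change the CVaR control problem, but it does change what the update learns. Positivity is therefore a real hypothesis. If instead $c\le0$, the single-sample fixed point is nonpositive, and $z_j=0$ is feasible whenever $y\le1-P_x(j)$. That fixed point is myopic: $Q(x,y)=c(x)$ for $y\le1-\max_jP_x(j)$.

## IV. The Leakage Threshold

We now determine the behavior of $V$ near $y=0$. For a vector $u\ge0$, define
$$F_\theta(x,u)=\mathbb E\|\rho_xu\|_{x,\theta}.$$
This is continuous, monotone and homogeneous in $u$. It satisfies $F_\theta(x,u)\ge F_1(x,u)=\sum_jP_x(j)u(j)$.

The reason for this definition is that $M_x$ preserves power functions near zero. For $\theta\in[0,1)$, Hölder's inequality gives
$$\max\Big\{\sum_jR_x(j)u(j)\xi_j^{1-\theta}:\ \xi\ge0,\ \sum_jP_x(j)\xi_j=1\Big\}=\|\rho_xu\|_{x,\theta},\tag{10}$$
where $\xi$ is indexed by $\mathcal S_x$. Every such $\xi$ is at most $1/p$. For $\psi(j,y)=u(j)y^{1-\theta}$, it follows that
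$$M_x[\psi](y)\le F_\theta(x,u)\,y^{1-\theta},\quad\text{with equality if }y\le p.\tag{11}$$

A *certificate of rate $\mu$ at $s$* consists of a policy $\pi$, a $\pi$-closed set $D\ni s$, and a vector $v>0$ on $D$ such that
$$F_\theta(i,\pi(i),v)\le\mu v(i)\qquad(i\in D).$$
Let $\Lambda_\theta(s)$ be the infimum of these rates. It depends only on the transition laws and the sampling scheme. We call $\log\Lambda_0(s)$ the *leakage rate*. Two cases explain the name.

- Suppose that (4) has the same value $I_{1/\theta}$ at every pair. Then $\Lambda_\theta(s)=e^{(1-\theta)I_{1/\theta}}$. For the upper bound take $v=1$, and for the lower bound evaluate any certificate at a minimizer of $v$.
- For a single sample, $F_\theta(x,u)=\sum_{j\in\mathcal S_x}P_x(j)^\theta u(j)$. Thus $\Lambda_\theta(s)$ is the minimum over $\pi$ of the spectral radius of $[P_{i,\pi(i)}(j)^\theta]$ on the states reachable from $s$, with $0^0=0$. The leakage rate is the least achievable exponential growth rate of the number of possible trajectories.

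**Lemma 2 (Growth rates).**

*(a) The function $\theta\mapsto\Lambda_\theta(s)$ is continuous and nonincreasing, equals $1$ at $\theta=1$, and is strictly decreasing wherever it exceeds $1$.*

*(b) For each $s$ and $\theta$, there is $u\ge0$ with $u(s)>0$ and $F_\theta(i,a,u)\ge\Lambda_\theta(s)u(i)$ for all $(i,a)$.*

*(c) In an irreducible model, $\Lambda_\theta$ does not depend on $s$, and some $u>0$ satisfies $\min_aF_\theta(i,a,u)=\Lambda_\theta u(i)$ for all $i$. For every $v>0$,*
$$\min_i\frac{\min_aF_\theta(i,a,v)}{v(i)}\le\Lambda_\theta\le\max_i\frac{\min_aF_\theta(i,a,v)}{v(i)}.\tag{12}$$

*Proof.* (a) Evaluating a certificate at a minimizer of $v$ gives $\Lambda_\theta\ge1$. Taking $v=1$ then gives $\Lambda_1=1$.

Let $\theta<\theta'$ and $t=(1-\theta')/(1-\theta)$. Since $\rho_xv^t=(\rho_xv)^t\rho_x^{1-t}$ and $\|\rho_x\|_{x,1}=1$, the Hölder and Jensen inequalities give $F_{\theta'}(x,v^t)\le F_\theta(x,v)^t$. Also $\|g\|_{x,\theta}\le p^{\theta-\theta'}\|g\|_{x,\theta'}$. The claims follow from the resulting bounds
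$$p^{\theta'-\theta}\Lambda_\theta(s)\le\Lambda_{\theta'}(s)\le\Lambda_\theta(s)^t .$$

(b) Put $\mu=\Lambda_\theta(s)$. Call $u\ge0$ *admissible* if $F_\theta(i,a,u)\ge\mu u(i)$ for all $(i,a)$. The zero vector is admissible, as is the maximum of two admissible vectors. Choose an admissible $u$ whose support contains all the others. Let $D$ be its zero set, and suppose that $s\in D$.

The vector $u'(i)=\mu^{-1}\min_aF_\theta(i,a,u)$ dominates $u$. It is therefore admissible, and so vanishes on $D$. Hence each $i\in D$ has an action with $\mathcal S_{i,a}\subseteq D$. For $v\ge0$ on $D$, let $f(v)(i)$ be the minimum of $F_\theta(i,a,v)$ over these actions.

For $\epsilon>0$, Brouwer's theorem gives a probability vector $v_\epsilon>0$ on $D$ with $f(v_\epsilon)+\epsilon\mathbf 1=\mu_\epsilon v_\epsilon$. This provides a certificate at $s$, so $\mu_\epsilon\ge\mu$. Passing to a subsequence as $\epsilon\to0$, we obtain a probability vector $v$ with $f(v)=\mu'v$ and $\mu'\ge\mu$.

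Extend $v$ by zero. We claim that $v+Ku$ is admissible for large $K$. Outside $D$, this follows from the admissibility of $u$. In $D$, an action that stays in $D$ gives at least $\mu v(i)$, and any other action gives at least $Kp\min_{j\notin D}u(j)$. The support of $v+Ku$ is larger than that of $u$, a contradiction.

(c) The upper bound in (12) holds at each $s$ by definition. By irreducibility, every certificate has $D=\mathcal S$. Given one with vector $v'$ and rate $\mu$, scale $v$ so that $v\le v'$ with equality at some $i$. Then $\min_aF_\theta(i,a,v)\le\mu v(i)$, which proves the lower bound.

The Brouwer argument with $D=\mathcal S$ gives a nonzero eigenvector $u\ge0$. Its zero set is closed under some policy and is therefore empty. By (12), its eigenvalue is $\Lambda_\theta(s)$ for every $s$. ∎

The next two lemmas turn these vectors into bounds on $V$.

**Lemma 3 (Upper bound).** *Let $\theta\in[0,1)$, and suppose there is a certificate of rate $\mu\le1/\gamma$ at $s$. If $\theta>0$ or $\gamma\mu<1$, then $V(s,y)=O(y^{-\theta})$. In the remaining case, $V(s,y)=O(\log(e/y))$.*

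*Proof.* It suffices to find a bounded function $\psi$ on $D\times[0,1]$, of the appropriate order, such that
$$\psi(i,y)\ge yc(i,\pi(i))+\gamma M_{i,\pi(i)}[\psi](y).\tag{13}$$
Indeed, (6) then shows that $\delta=\sup_{D\times[0,1]}(w-\psi)$ satisfies $\delta\le\gamma\delta$, so $w\le\psi$.

If $\gamma\mu<1$, then $\psi=Kv(i)y^{1-\theta}$ satisfies (13) for large $K$, by (11).

If $\gamma\mu=1$, scale $v$ so that $\max v\le\gamma$. Put $b=1/(1-\theta)$ and
$$\Phi(t)=\begin{cases}bt-t^b,&\theta>0,\\ t\log(e/t),&\theta=0.\end{cases}$$
This function is concave and nondecreasing on $[0,1]$. It satisfies $\Phi(t)-\gamma\Phi(t/\gamma)=\eta t^b$, where $\eta=\gamma^{1-b}-1>0$ in the first case and $\eta=\log(1/\gamma)>0$ in the second.

Take $\psi(i,y)=K\Phi(v(i)y^{1-\theta})$. Jensen's inequality and (11) give
$$M_{i,\pi(i)}[\psi](y)\le K\Phi\big(v(i)y^{1-\theta}/\gamma\big).$$
Hence $\psi-\gamma M_{i,\pi(i)}[\psi]\ge K\eta v(i)^by$, and (13) holds for large $K$. ∎

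**Lemma 4 (Lower bound).** *Let $\theta\in[0,1)$, and let $u\ge0$ satisfy $\gamma F_\theta(i,a,u)\ge u(i)$ for all $(i,a)$.*

*(a) Let $K\ge0$ and $0<y_0\le p$. If $w(i,y)\ge Ku(i)y^{1-\theta}$ for all $i$ and all $y\in[y_0,y_0/p]$, then the same holds for all $y\le y_0/p$.*

*(b) If $\theta=0$, there is $K>0$ with $V(i,y)\ge Ku(i)\log(1/y)$ for all $i$ and $y$.*

*Proof.* Suppose that a bounded $\psi$, vanishing at $y=0$, satisfies $\psi\le w$ on $\mathcal S\times[y_0,y_0/p]$ and
$$\psi(i,y)\le yc(i,a)+\gamma M_{i,a}[\psi](y)\qquad\text{for all }i,a\text{ and }y<y_0.\tag{14}$$
Let $\delta\ge0$ be the supremum of $\psi-w$ over $\mathcal S\times[0,y_0/p]$. For $y<y_0$, the levels that enter $M_{i,a}$ are at most $y_0/p$. Thus (6) gives $\delta\le\gamma\delta$, and $\delta=0$.

For (a), apply this to $\psi=Ku(i)y^{1-\theta}$. The equality case of (11) gives (14).

For (b), take $y_0=p$ and $\psi=Ku(i)y\log(1/y)$, where $K\|u\|\log(1/p)\le c_{\min}$. On $[p,1]$ we have $\psi\le yc_{\min}\le w$. For $y<p$, each feasible $z_j$ with $j\in\mathcal S_{i,a}$ satisfies $\psi(j,z_j)\ge K\log(p/y)u(j)z_j$. By (11),
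$$\gamma M_{i,a}[\psi](y)\ge Ku(i)y\log(p/y)\ge\psi(i,y)-yc_{\min},$$
which gives (14). ∎

We can now state the threshold.

**Theorem 2 (Leakage threshold).** *For every sampling scheme and every state $s$, the following hold as $y\to0$.*

1. *If $\gamma\Lambda_0(s)<1$, then $V(s,y)$ is bounded.*
2. *If $\gamma\Lambda_0(s)=1$, then $V(s,y)=\Omega(\log(1/y))$, and $V(s,y)=O(y^{-\epsilon})$ for every $\epsilon>0$.*
3. *If $\gamma\Lambda_0(s)>1$, there is a unique $\theta_*\in(0,1)$ with $\gamma\Lambda_{\theta_*}(s)=1$. Then $V(s,y)=\Omega(y^{-\theta_*})$, and $V(s,y)=O(y^{-\theta_*-\epsilon})$ for every $\epsilon>0$.*

*In an irreducible model, the orders in cases 2 and 3 are exactly $\log(1/y)$ and $y^{-\theta_*}$.*

*Proof.* Lemma 2(a) gives the existence and uniqueness of $\theta_*$. Whenever $\gamma\Lambda_\theta(s)<1$, there is a certificate of rate below $1/\gamma$. Lemma 3 then gives the three general upper bounds.

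For the lower bounds, take $u$ from Lemma 2(b). Case 2 follows from Lemma 4(b). Case 3 follows from Lemma 4(a) with $y_0=p$ and $K=pc_{\min}/\|u\|$.

In an irreducible model, Lemma 2(c) provides a certificate of rate exactly $1/\gamma$ at $\theta=0$ or $\theta=\theta_*$, respectively. Lemma 3 gives the matching upper bounds. ∎

When (4) is the same at every pair, the limit is bounded exactly when the maximal leakage is below $\log(1/\gamma)$. Above that value, the exponent solves
$$(1-\theta_*)\,I_{1/\theta_*}=\log(1/\gamma).$$
Reducing the sampling noise postpones the divergence but cannot remove it for all $\gamma$.

**Corollary 1.** *In an irreducible model, $V$ is bounded for every $\gamma<1$ if and only if some policy $\pi$ has $R_{i,\pi(i)}=P_{i,\pi(i)}$ almost surely for every $i$.*

*Proof.* By Theorem 2, the first condition is equivalent to $\Lambda_0=1$. Such a policy gives $\Lambda_0=1$ with $v=1$.

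Conversely, let $\Lambda_0=1$, and take $u$ from Lemma 2(c) with a minimizing policy $\pi$. Then $u(i)\ge\sum_jP_{i,\pi(i)}(j)u(j)$, so irreducibility forces $u$ to be constant. Thus $\mathbb E\max_j\rho_{i,\pi(i)}(j)=1$. Since $\sum_jP_x(j)\rho_x(j)=1$, this forces $\rho_{i,\pi(i)}\equiv1$ almost surely. ∎

## V. The Learned Policy and the Critical Batch Size

Throughout this section, the model is irreducible.

### A. The Learned Policy

An order of growth does not determine which action is greedy. For that we need the ratios between action values.

Suppose $\gamma\Lambda_0>1$ and write $\theta=\theta_*$. Choose $u>0$ and a policy $\pi$ with
$$u(i)=\gamma\min_aF_\theta(i,a,u)=\gamma F_\theta(i,\pi(i),u).$$
For each value $r$ of $R_{i,\pi(i)}$, the maximizer in (10) is unique. We denote it by $\xi^{i,r}$. Its entries are proportional to $\big(r(j)u(j)/P_{i,\pi(i)}(j)\big)^{1/\theta}$.

Draw an arc from $i$ to $j$ of signed length $\log\xi^{i,r}_j$ whenever $r(j)>0$. The resulting multigraph is strongly connected. We call the model *nonlattice* if, for some such $u$ and $\pi$, the lengths of its closed walks generate a dense subgroup of $\mathbb R$. We then fix that choice. For a single sample, the arc lengths are $-\log P_{i,\pi(i)}(j)$. None of these objects depends on the costs.

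**Theorem 3 (Cost-independent greedy actions).** *In an irreducible, nonlattice model with $\gamma\Lambda_0>1$, there is $K\in(0,\infty)$ such that*
$$\lim_{y\to0}y^{\theta}Q^\infty(s,a,y)=K\gamma F_\theta(s,a,u)\qquad\text{for all }(s,a).\tag{15}$$
*The costs enter only through $K$. In particular, for each positive cost function and all sufficiently small $y$,*
$$\arg\min_aQ^\infty(s,a,y)\subseteq\arg\min_aF_\theta(s,a,u).$$

*Proof.* For $t\ge0$, let $g(i,t)=e^{(1-\theta)t}w(i,e^{-t})/u(i)$. By Theorem 2, $g$ lies between two positive constants. By Lemma 1, $w$ is nondecreasing and $w/y$ is nonincreasing. Hence $\log g$ is $1$-Lipschitz in $t$, and $g$ is $B$-Lipschitz for some $B$.

Put $T=\log(1/p)$ and $K=\max_i\limsup_{t\to\infty}g(i,t)$. For $t\ge T$, (6) gives
$$g(i,t)\le O(e^{-\theta t})+\frac\gamma{u(i)}\,\mathbb E\max_\xi\sum_jR_{i,\pi(i)}(j)\,u(j)\,\xi_j^{1-\theta}\,g(j,t-\log\xi_j).\tag{16}$$
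Here $\xi$ ranges over the set in (10), and terms with $\xi_j=0$ are omitted.

*Step 1: the upper limit propagates along arcs.* Suppose that $t_k\to\infty$ and $g(i,t_k)\to K$. We show that $g(j,t_k-\ell)\to K$ for each arc $i\to j$ of length $\ell$.

For each sample value $r$, let $\xi^{(k,r)}$ be a maximizer in (16) at $t=t_k$. Define
$$\omega_k(r,j)=\frac\gamma{u(i)}\Pr(R_{i,\pi(i)}=r)\,r(j)\,u(j)\,\big(\xi_j^{(k,r)}\big)^{1-\theta}.$$
By (10), these weights sum to at most $1$. All arguments of $g$ on the right of (16) are at least $t_k-T$. The corresponding values are therefore at most $K+\epsilon_k$, where $\epsilon_k\to0$.

Since $K>0$, (16) forces the sum of the weights to tend to $1$. Thus each $\xi^{(k,r)}$ is asymptotically optimal in (10). Compactness and uniqueness give $\xi^{(k,r)}\to\xi^{i,r}$. Inequality (16) also gives
$$\sum_{r,j}\omega_k(r,j)\Big[K+\epsilon_k-g\big(j,t_k-\log\xi_j^{(k,r)}\big)\Big]\to0 .$$
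All terms are nonnegative, and the weight of each arc has a positive limit. The Lipschitz bound now proves the claim. By induction, it holds for every finite walk.

*Step 2: the upper limit is nearly attained on a whole interval.* Fix $s$ and $t_k\to\infty$ with $g(s,t_k)\to K$. Let $\Gamma$ be the additive semigroup of lengths of closed walks through $s$. Any closed walk can be spliced into one through $s$, so $\Gamma-\Gamma$ is dense.

Given $\eta>0$, choose $\ell,\ell'\in\Gamma$ with $0<\ell-\ell'<\eta$. For every $q\ge1$, $\Gamma$ contains the progression
$$q\ell',\quad q\ell'+(\ell-\ell'),\quad\dots,\quad q\ell .$$
For each state $j$, append a fixed walk from $s$ to $j$. For large $q$, the resulting translated progressions all span a common interval $E$ of length $T$. Step 1, applied to these finitely many walks, shows that for large $k$,
$$g(j,t)\ge K-(B+1)\eta\qquad\text{for all }j\text{ and all }t\in t_k-E.$$

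*Step 3: the lower bound persists.* Take $\eta<K/(B+1)$. For large $k$, the interval $t_k-E$ corresponds to an interval $[y_0,y_0/p]$ with $y_0\le p$. Lemma 4(a) extends the last bound to all larger $t$. Since $\eta$ is arbitrary, $g(j,t)\to K$ for every $j$.

As $y\to0$, we now have $w(j,z)=(K+o(1))u(j)z^{1-\theta}$ uniformly for $z\le y/p$. Substituting into (6) and using (11) proves (15). The statement about greedy actions follows because $\mathcal A$ is finite. ∎

For the update of [1], a policy that uses only these actions has $u$ as a Perron vector of $[P_{i,\pi(i)}(j)^\theta]$, with the least possible eigenvalue $\Lambda_\theta$. The logarithm of the Perron eigenvalue, divided by $1-\theta$, is the Rényi entropy rate of the chain. Thus sufficiently risk-averse agents select a policy of minimum Rényi entropy rate of order $\theta_*$, however expensive it is.

### B. The Critical Batch Size

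Consider the batch scheme of size $m$, and assume that every policy has at least one nondeterministic transition.

Let $X_x$ be a centered Gaussian vector indexed by $\mathcal S_x$, with covariance $\mathbf 1\{i=j\}/P_x(i)-1$. Let $\nu>0$ be the minimum over policies of the stationary mean of $|\mathcal S_{s,\pi(s)}|-1$.

**Theorem 4 (Batch size).** *There is a unique number $\chi$ for which the equations*
$$\chi+h(s)=\min_a\mathbb E\max_{j\in\mathcal S_{s,a}}\big(X_{s,a}(j)+h(j)\big),\qquad s\in\mathcal S,\tag{17}$$
*have a solution $h$, and $\chi>0$. Moreover:*

*(a) There is $m_*(\gamma)$ such that $V$ is bounded if and only if $m\ge m_*(\gamma)$, and*
$$\lim_{\gamma\to1}(1-\gamma)^2m_*(\gamma)=\chi^2 .$$

*(b) If $\gamma\to1$ and $m(1-\gamma)\to\kappa\in(0,\infty)$, then $\theta_*\to\nu/(\nu+2\kappa)$.*

*Proof.* Write $\rho_x=1+\zeta_x$. The vector $\zeta_x$ is bounded and centered, with
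$$\mathbb E\zeta_x(j)^2=\frac{1/P_x(j)-1}m,\qquad\mathbb E\|\zeta_x\|^3=O(m^{-3/2}).$$
By the central limit theorem, $\sqrt m\,\zeta_x$ converges in law to $X_x$.

(a) Let $\Lambda^{(m)}$ denote $\Lambda_0$ at batch size $m$. Let $u_m$ be an eigenvector from Lemma 2(c), scaled so that $\min u_m=1$. Taking $v=1$ in (12) gives $\Lambda^{(m)}=1+O(m^{-1/2})$.

Jensen's inequality gives $F_0(x,u)\ge\max_{j\in\mathcal S_x}u(j)$. Hence $u_m(j)\le\Lambda^{(m)}u_m(i)$ along each transition of a minimizing policy. By irreducibility, $\max u_m\le(\Lambda^{(m)})^{|\mathcal S|}$. It follows that $\chi_m=\sqrt m(\Lambda^{(m)}-1)$ and $h_m=\sqrt m(u_m-1)$ are bounded.

The eigenvector equation becomes
$$\chi_m+h_m(s)=\min_a\mathbb E\max_{j\in\mathcal S_{s,a}}\big(\sqrt m\,\zeta_{s,a}(j)+h_m(j)\big)+o(1).$$
Bounded second moments give uniform integrability, so every limit point of $(\chi_m,h_m)$ solves (17). If $(\chi,h)$ and $(\chi',h')$ are two solutions, evaluation at a maximizer of $h-h'$ gives $\chi\le\chi'$. By symmetry $\chi$ is unique, and therefore $\chi_m\to\chi$.

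Take a policy attaining the minimum in (17). Averaging (17) under its stationary law shows that $\chi$ is the stationary mean of
$$\mathbb E\Big[\max_j\big(X_x(j)+h(j)\big)-\sum_jP_x(j)\big(X_x(j)+h(j)\big)\Big].$$
This is nonnegative. It is positive when $|\mathcal S_x|\ge2$, because the difference of two distinct coordinates of $X_x$ has positive variance. Hence $\chi>0$.

The empirical law of $m+1$ samples is the average of its leave-one-out empirical laws. By convexity of the norm, $F_0$ and hence $\Lambda^{(m)}$ are nonincreasing in $m$. Theorem 2 gives
$$m_*(\gamma)=\min\{m:\Lambda^{(m)}-1<(1-\gamma)/\gamma\}.$$
The relation $\Lambda^{(m)}-1\sim\chi/\sqrt m$ yields the stated limit.

(b) The average-cost optimality equation for finite irreducible models [18, Sec. 8.4] provides a vector $\tilde h$ with
$$\nu+\tilde h(s)=\min_a\Big\{|\mathcal S_{s,a}|-1+\sum_jP_{s,a}(j)\tilde h(j)\Big\}.$$
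Fix $\theta\in(0,1)$, put $\sigma=(1-\theta)/(2\theta)$, and write $\langle\cdot\rangle$ for the $P_x$-mean. Uniformly for $e$ in a bounded set,
$$\|1+e\|_{x,\theta}=1+\langle e\rangle+\sigma\big(\langle e^2\rangle-\langle e\rangle^2\big)+O(\|e\|^3).$$
Apply this with $1+e=\rho_xv$, where $v=1+\sigma\tilde h/m$. Since $\langle\zeta_x\rangle=0$ and $\mathbb E\langle\zeta_x^2\rangle=(|\mathcal S_x|-1)/m$, we obtain
$$F_\theta(x,v)=1+\frac\sigma m\big(|\mathcal S_x|-1+\langle\tilde h\rangle\big)+O(m^{-3/2}).$$
By (12), $\Lambda_\theta=1+\sigma\nu/m+O(m^{-3/2})$. Hence $m\log(\gamma\Lambda_\theta)\to\sigma\nu-\kappa$. This limit is positive for $\theta<\nu/(\nu+2\kappa)$ and negative for larger $\theta$. Lemma 2(a) completes the proof. ∎

## VI. Evaluation on Examples

All values in this section are derived from the preceding results.

### A. The Environment of [1]

The experiment in [1] has two states, two actions, independent uniformly drawn transition laws, and $\gamma=0.7$. Almost surely every transition is possible, so $\Lambda_0=2$ and $\gamma\Lambda_0=1.4$. For each policy, the lengths of the two self-loops almost surely have an irrational ratio.

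Theorem 3 therefore applies to the limit in this environment whenever the average costs are positive. Since $\Lambda_\theta\le2^{1-\theta}$, the exponent satisfies $0<\theta_*\le\log_21.4$.

The learned values reported in [1] increase as $y$ decreases. Such an increase need not reflect risk. If $c\equiv1$, the discounted cost is $10/3$ with certainty, but (7) exceeds $10/3$ for every $y<1$.

### B. A Suboptimal Policy at a Moderate Confidence Level

Take two states and $\gamma=y=0.7$. In either state, action $a_1$ costs $1$ and moves to a uniformly random state. Action $a_2$ costs $5/4$ and moves to the other state. Always choosing $a_1$ costs $10/3$ with certainty and is optimal at every confidence level.

For the single-sample limit, $V(s,1)=10/3$. By symmetry and (6),
$$Q^\infty(s,a_1,0.7)=\tfrac{13}3,\qquad Q^\infty(s,a_2,0.7)=\tfrac54+0.7\,V(s,0.7)=\tfrac{25}6 .$$
The greedy policy chooses $a_2$ forever and pays $25\%$ more than the optimum on every trajectory.

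### C. Uniform Transitions

Suppose every transition is uniform on $d\ge2$ states. For a single sample and $c\equiv1$, (7) gives
$$Q^\infty(s,a,y)=\sum_{t\ge0}\gamma^t\min\{d^t,1/y\}.$$
The threshold is $\gamma d=1$, and above it $\theta_*=1+\log_d\gamma$. Here $yQ^\infty$ is affine between consecutive powers of $1/d$, so it cannot be asymptotic to the strictly concave function $Ky^{1-\theta_*}$. The nonlattice hypothesis is therefore needed for (15).

For batches, $h=0$ solves (17), and $\chi$ is $\sqrt d$ times the expected maximum of $d$ independent standard normal variables. Thus $\chi^2=2/\pi$ for $d=2$, and $\chi^2\sim2d\log d$ as $d\to\infty$.

## VII. Conclusion

We identified the value on which the agents of CVaR QD-Learning agree when the average costs are positive. Because the adversary sees the sample before choosing its weights, this value is governed by the information in the sample. A leakage rate decides whether it is bounded, and a Sibson information rate gives its exponent. In irreducible, nonlattice models above the threshold, that rate also determines the greedy actions at small confidence levels. The limit does not depend on the communication graph, and making it bounded by batching requires a batch quadratic in the effective horizon.

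Boundedness does not imply optimality. Removing all sampling noise recovers the operator of [2], which is still subject to the limitations in [5], [6]. We have not classified costs of mixed sign, or determined the exact subpolynomial corrections in reducible models.
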